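\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title[Hereditary additive energy]{Hereditary additive energy, restriction estimates and the uncertainty principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that every subset $U$ of $\Sigma\subset\Z_N^d$ has additive energy $O(|U|^2)$. How large can the $L^4$ norm of a signal with spectrum in $\Sigma$ be, compared with its $L^2$ norm? Recent work on signal recovery relies on the assertion that the ratio is bounded, while the standard dyadic argument gives $O(\sqrt{\log|\Sigma|})$.

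We show that the dyadic bound is sharp for every $N\ge2$. We also construct a set of integers that satisfies the $\Lambda(4)$ inequality for all indicator coefficients but is not a $\Lambda(4)$ set. Finally, we use the ternary Golay code to disprove the hereditary energy uncertainty principle of Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack, together with the associated recovery condition, and we give a corrected version.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $N\ge2$ and $\chi(t)=e^{2\pi it/N}$. For a signal $f:\Z_N^d\to\mathbb C$ write
$$\widehat f(m)=N^{-d}\sum_x\chi(-x\cdot m)f(x),\qquad \|f\|_q=\Big(N^{-d}\sum_x|f(x)|^q\Big)^{1/q}.$$
If $f\ne0$ is supported in $E$ and $\widehat f$ is supported in $\Sigma$, then $|E||\Sigma|\ge N^d$. Donoho and Stark \cite{DS} applied this to the difference of two signals, and concluded that a sufficiently sparse signal is determined by its Fourier coefficients outside $\Sigma$. Any better lower bound for $|E|$ gives a better recovery condition in the same way.

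One source of better bounds is the fourth power of Rudin's $\Lambda(4)$ constant \cite{Rudin},
$$K(\Sigma)=\sup\big\{\|f\|_4^4/\|f\|_2^4:\ f\neq0,\ \operatorname{supp}\widehat f\subset\Sigma\big\}.$$
Cauchy--Schwarz gives $|E|\,K(\Sigma)\ge N^d$, and Bourgain \cite{Bourgain} proved that $K(\Sigma)$ is bounded for a generic set of size $N^{d/2}$. For a given set, one would like to replace $K(\Sigma)$ by a combinatorial quantity.

\begin{definition}
For a finitely supported function $v$ on an abelian group, let
$$\Lambda(v)=\sum_{x_1+x_2=x_3+x_4}v(x_1)v(x_2)\overline{v(x_3)v(x_4)}.$$
The {\bf additive energy} of a finite set $U$ is $\Lambda(U)=\Lambda(1_U)$. The {\bf hereditary energy} of $\Sigma$ is
$$H(\Sigma)=\sup\big\{\Lambda(U)/|U|^2:\ U\subset\Sigma\text{ finite and nonempty}\big\}.$$
\end{definition}

Since $\|f\|_4^4=\Lambda(\widehat f)$, the number $K(\Sigma)$ is the supremum of $\Lambda(a)/(\sum|a|^2)^2$ over nonzero finitely supported functions $a$ on $\Sigma$. This defines $K$ in any abelian group. The number $H(\Sigma)$ is the same supremum over indicator functions, so $H(\Sigma)\le K(\Sigma)$.

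Aldahleh, A.~Iosevich, J.~Iosevich, Jaimangal, Mayeli and Pack \cite[Theorem 1.8(i)]{A} proved that $N^d\le|E|\Lambda(\Sigma)^{1/3}$. See \cite{Refined} for a refinement and \cite{V} for the question of extending this to Gowers norms. Part (ii) of their theorem asserts that
\begin{equation}\label{eq:UP}
N^d\le|E|\,H(\Sigma).
\end{equation}
It is deduced from a restriction estimate of Iosevich and Mayeli \cite{IM}, restated as \cite[Theorem 1.10]{A}, whose dual form is
\begin{equation}\label{eq:KH}
K(\Sigma)\le H(\Sigma).
\end{equation}
Pham and Xue \cite[Lemma 4.2 and (23)]{PX} instead prove, by dyadic decomposition, that
\begin{equation}\label{eq:dyadic}
K(\Sigma)\le C\,H(\Sigma)\log^2(2|\Sigma|).
\end{equation}
A logarithmic comparison of this type also appears in \cite{DGIM}. We ask where the truth lies between \eqref{eq:KH} and \eqref{eq:dyadic}. We are not aware of an earlier example in which $K/H$ is unbounded.

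\subsection{Hereditary energy and restriction}
Our main result says that the whole factor $\log^2$ is needed, even when the hereditary energy is bounded.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. For every $N\ge2$ there is $c_N>0$ such that, for every $d\ge1$, some $\Sigma\subset\Z_N^d$ satisfies
$$\Lambda(U)\le C_0|U|^2\quad\text{for all }U\subset\Sigma,\qquad\text{and}\qquad K(\Sigma)\ge c_Nd^2.$$
Consequently, for fixed $N$, the maximum of $K(\Sigma)/H(\Sigma)$ over $\Sigma\subset\Z_N^d$ has order exactly $d^2$, and \eqref{eq:dyadic} is sharp up to the constant.
\end{theorem}

The phenomenon does not depend on torsion.

\begin{theorem}\label{thm:Z}
There is a set $\Sigma\subset\Z$ with $H(\Sigma)<\infty$ which is not a $\Lambda(4)$ set.
\end{theorem}

\begin{remark}
The situation is different if one tests all moments at once. By Pisier's theorem (see \cite{Pisier}), if $\|\sum_{n\in U}e^{in\theta}\|_q\le C\sqrt{q|U|}$ for all $q\ge2$ and all finite $U\subset\Sigma$, then $\Sigma$ is a Sidon set in the sense of harmonic analysis. The same inequality then holds, up to a constant, for arbitrary coefficients. For matrices, a logarithmic gap between testing on indicator vectors and on all vectors was found by Bollob\'as and Nikiforov \cite{BN}. In that problem the entries can be prescribed freely, whereas here the form has to come from a group law.
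\end{remark}

\begin{remark}
Hereditary energy also fails to give the natural bound on $L^2$ concentration. Let $f$ attain $K(\Sigma)$ in Theorem \ref{thm:main}, with $\sum|f|^2=1$. Suppose that $\sum_{E}|f|^2\le B(|E|/N^d)^{1/2}$ for every set $E$. The $r$-th largest value of $|f|^2$ is then at most $B(rN^d)^{-1/2}$, so $K(\Sigma)\le B^2(1+d\log N)$. Thus $B$ must grow at least like $\sqrt d$, although $H(\Sigma)\le C_0$.
\end{remark}

\subsection{Hereditary energy and signal recovery}
The failure of \eqref{eq:KH} does not by itself refute \eqref{eq:UP}, which concerns signals that vanish outside $E$. That requires a different example.

\begin{theorem}\label{thm:golay}
There is $f:\Z_3^5\to\mathbb R$ whose support $E$ and Fourier support $\Sigma$ satisfy
$$|E|=78,\qquad|\Sigma|=23,\qquad H(\Sigma)=\frac{151}{49}.$$
In particular $|E|\,H(\Sigma)<3^5$. Moreover, two different signals with $39$ nonzero entries each have the same Fourier coefficients outside $\Sigma$, although $39\,H(\Sigma)<3^5/2$.
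\end{theorem}

Hence Theorem 1.8(ii) and the hereditary recovery condition in Corollary 1.11 of \cite{A} are false as stated. Theorem 1.8(i) is not affected. A small change in the dyadic argument gives a correct version of \eqref{eq:UP}, which is still an equality for indicators of subgroups.

\begin{proposition}\label{prop:corrected}
If $f\neq0$ is supported in $E\subset\Z_N^d$ and $\widehat f$ is supported in $\Sigma$, then
$$N^d\le|E|\,H(\Sigma)\Big(1+\frac12\log\frac{|E||\Sigma|}{N^d}\Big)^2.$$
Also, $K(\Sigma)\le H(\Sigma)(1+\frac12\log|\Sigma|)^2$.
\end{proposition}

\begin{proof}
Normalize $\|f\|_2=1$. Put $w=|\widehat f|$, $n(t)=|\{w>t\}|$, $t_0=|\Sigma|^{-1/2}$ and $t_1=\max w\ge t_0$. We have $\int_0^{t_1}2t\,n(t)\,dt=1$ and $n(t)\le t_0^{-2}$. Since $\Lambda(\cdot)^{1/4}$ is a norm, Cauchy--Schwarz gives
\begin{align*}
\frac{\|f\|_4^2}{H(\Sigma)^{1/2}}\le\Big(\int_0^{t_1}n(t)^{1/2}dt\Big)^2
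&\le\int_0^{t_1}\frac{dt}{2\max(t,t_0)}\int_0^{t_1}2\max(t,t_0)\,n(t)\,dt\\
&\le1+\log(t_1/t_0).
\end{align*}
The second claim follows from $t_1\le1$. The first follows from $t_1\le\|f\|_1\le(|E|/N^d)^{1/2}$ and $\|f\|_4^4\ge N^d/|E|$.
\end{proof}

\begin{remark}
Theorem \ref{thm:golay} violates \eqref{eq:UP} by only about one percent, and the signals in Theorem \ref{thm:main} are not constructed to have small support. We do not know whether \eqref{eq:UP} holds up to an absolute constant. Theorem \ref{thm:main} shows that such a bound cannot come from comparing $K$ with $H$.
\end{remark}

\section{Weighted sets and random sampling}

For $\mu:\Gamma\to[0,\infty)$ with finite nonempty support, write $\mu(V)=\sum_{x\in V}\mu(x)$ and
$$H(\mu)=\sup_V\frac{\Lambda(\mu1_V)}{\mu(V)^2},\qquad K(\mu)=\sup_{\phi\ge0}\frac{\Lambda(\phi\mu)}{(\sum\phi^2\mu)^2},$$
where the denominators are required to be nonzero. Multiplying $\mu$ by $\sigma$ multiplies both quantities by $\sigma^2$. We first solve the problem for weights, and then sample a set from the weight.

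\begin{proposition}\label{prop:weight}
Let $p$ be prime. There are $c,L>0$, depending only on $p$, such that the following holds for every sufficiently large perfect square $n$. There is a weight $\mu$ on a group $\Gamma=\Z_p^{d'}$, with $n\le d'\le(L+6)n$, such that
$$H(\mu)\le1,\qquad K(\mu)\ge cn^2,\qquad\max\mu\le|\Gamma|^{-1/2+1/300}.$$
\end{proposition}

\begin{proposition}\label{prop:sample}
There are absolute constants $C_0,M_0$ with the following property. Let $\Gamma$ be an abelian group of order $M\ge M_0$, and let $\mu$ be a weight on $\Gamma$ with $H(\mu)\le1\le K(\mu)$ and $\max\mu\le M^{-1/2+1/300}$. Then some $\Sigma\subset\operatorname{supp}\mu$ satisfies $H(\Sigma)\le C_0$ and $K(\Sigma)\ge K(\mu)/4$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a prime $p\mid N$. For large $d$, let $n$ be the largest square with $(L+6)n\le d$. Apply the two propositions and embed $\Z_p^{d'}$ in $\Z_N^d$. For the remaining values of $d$, take a single point and decrease $c_N$. The matching upper bound is in Proposition \ref{prop:corrected}.
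\end{proof}

The weight comes from a family of Riesz products indexed by a label $\tau$. Changing $\tau$ changes only the phases of their Fourier coefficients, so the members of the family have the same energy and add coherently in $L^4$. However, the typical size of the natural coefficient sequence depends exponentially on $\tau$. That sequence is therefore spread over about $n$ dyadic scales, and the main task is to show that an indicator function can make use of only boundedly many of them.

The tools are classical: the Stein--Tomas argument \cite{Tomas} and the tensorization of hypercontractive inequalities \cite{Bonami}. Proposition \ref{prop:sample} is in the spirit of Bourgain's theorem, and it borrows from \cite{Bourgain} the idea of describing a bad configuration by a small random sample. We prove it directly because the hypothesis controls $H(\mu)$ and not $K(\mu)$.

Throughout, $\Lambda(v_1,v_2,v_3,v_4)$ denotes the four-linear form associated with $\Lambda$. H\"older's inequality on the Fourier side gives
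\begin{equation}\label{eq:holder}
|\Lambda(v_1,v_2,v_3,v_4)|\le\prod_{i=1}^4\Lambda(v_i)^{1/4}.
\end{equation}
On a finite group $G$ we use normalized averages, norms and Fourier coefficients, and we put $\cE(v)=|G|^{-3}\Lambda(v)=\sum|\widehat v|^4$. A \emph{quadruple} is a solution of $x_1+x_2=x_3+x_4$.

\section{Proof of Proposition \ref{prop:weight}}

In this section $A=\Z_p^2$. Implied constants, and the small constant $c>0$, depend only on $p$.

\subsection{Two general lemmas}

\begin{lemma}\label{lem:ST}
Let $G$ be a finite abelian group, $S:G\to\mathbb R$ and $T>0$. Let $\omega(u)$ be the largest modulus of a Fourier coefficient of $e^{iuS}$, and put $D=T^{-1}\int_{-T}^T\omega(u)^{1/3}du$. If $I$ is an interval of length at most $1/T$, then $\{S\in I\}$ has density at most $2D$, and every $v$ supported on this set satisfies
$$\cE(v)\le(2D)^{3/2}\|v\|_2^3\|v\|_1.$$
\end{lemma}

\begin{proof}
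Let $s_0$ be the midpoint of $I$. The Fej\'er kernel
$$\Phi(s)=T^{-1}\int_{-T}^T(1-|u|/T)e^{iu(s-s_0)}du$$
is nonnegative, and is at least $1/2$ on $I$. Multiplication by $e^{iuS}$ acts on Fourier coefficients with $\ell^2\to\ell^2$ norm $1$ and $\ell^1\to\ell^\infty$ norm $\omega(u)$. By interpolation its $\ell^{3/2}\to\ell^3$ norm is at most $\omega(u)^{1/3}$. Hence
$$\E\,1_{\{S\in I\}}|g|^2\le2\,\E\,\Phi(S)|g|^2\le2D\|\widehat g\|_{\ell^{3/2}}^2.$$
Taking $g=1$ gives the density bound. Duality gives $\|\widehat v\|_{\ell^3}\le(2D)^{1/2}\|v\|_2$, and we finish with $\|\widehat v\|_{\ell^\infty}\le\|v\|_1$.
\end{proof}

\begin{lemma}\label{lem:erase}
There is $\eta_0\in(0,1/2)$, depending only on $p$, such that the following holds. Let $x_1,\dots,x_r$ be independent elements of $A$, each taking every value with probability at least $1/(2|A|)$. Given $x$, form $B\subset\{1,\dots,r\}$ by including each $i$ independently with probability $\theta_i(x_i)\le\eta_0$. Then, for every $\varphi\ge0$,
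$$\big\|\E[\varphi(x)\mid B,x_B]\big\|_{5/2}\le\|\varphi(x)\|_{10/9},$$
where $x_B=(x_i)_{i\in B}$.
\end{lemma}

\begin{proof}
Since $10/9\le5/2$, Minkowski's inequality and induction reduce the claim to $r=1$. Normalize $\E\varphi=1$, so that $0\le\varphi\le2|A|$, and let $Y$ be the conditional expectation. Taylor's theorem on $[0,2|A|]$ gives constants $c_1,C_1>0$ with
$$\E\varphi^{10/9}\ge1+c_1\operatorname{Var}\varphi,\qquad\E Y^{5/2}\le1+C_1\operatorname{Var}Y.$$
Moreover,
$$\operatorname{Var}Y=\E\,\theta_1(\varphi-1)^2+\frac{(\E\,\theta_1(\varphi-1))^2}{1-\E\theta_1}\le2\eta_0\operatorname{Var}\varphi.$$
If $2C_1\eta_0\le c_1$, then $\E Y^{5/2}\le\E\varphi^{10/9}\le(\E\varphi^{10/9})^{9/4}$.
\end{proof}

\subsection{The construction}
For $t\in\Z_p$ and $a=(a_1,a_2)\in A$, let
$$y_t(a)=\cos\frac{2\pi a_1}p+\cos\frac{2\pi a_2}p+\cos\frac{2\pi(a_1+a_2+t)}p.$$
All nonzero Fourier coefficients of $y_t$ have modulus $\gamma$, where $\gamma=1$ if $p=2$ and $\gamma=1/2$ otherwise. The three summands are pairwise independent and have mean zero. It follows that
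$$\E y_t=0,\qquad\E y_t^2=3\gamma,\qquad\E y_t^3=\text{const}+6\gamma^2\cos(2\pi t/p).$$
For a small $\varepsilon>0$ define
$$z_t=1+\varepsilon y_t,\qquad\psi_t=1+\gamma^2\varepsilon^3y_t,\qquad s_t=-\log\psi_t.$$
Then $\widehat{\psi_t}=|\widehat{z_t}|^2\,\widehat{z_t}$, and $\lambda=\cE(z_t)=\E z_t\psi_t$ does not depend on $t$.

Let $\pi_t$ be the probability measure on quadruples in $A$ with density $\lambda^{-1}\prod_{i=1}^4z_t(x_i)$ relative to the uniform measure on quadruples. Each of its four marginals is the measure $P_t$ with density $z_t\psi_t/\lambda$. Let $F(t)$ be the mean of $s_t$ under $P_t$. Using $(1+u)\log(1+u)=u+u^2/2+O(u^3)$, we find
$$\lambda F(t)=\text{const}-\tfrac12\gamma^4\varepsilon^7\,\E y_t^3+O(\varepsilon^9),$$
where the first term is independent of $t$.

Put $\eta=\eta_0/4$. We fix $\varepsilon$ so small that $F$ is nonconstant, $1/2\le z_t,\psi_t\le2$, and the density of every $\pi_t$ lies in $[1-\eta,1+\eta]$. The density of $P_t$ then lies in the same interval.

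Let $n=k^2$, and set
$$m_b=\lceil n/b^2\rceil\quad(1\le b\le k),\qquad m=\sum_bm_b\in[n,3n].$$
Divide $\{1,\dots,m\}$ into blocks of sizes $m_1,\dots,m_k$, and let $b(i)$ be the index of the block containing $i$. The group is
$$\Gamma=\Z_p^{Ln}\times A^m,$$
where the positive integer $L$ will be chosen at the end. No estimate before that point depends on $L$. For $(\tau,x)\in\Gamma$ write $t_i=\tau_{b(i)}$, and define
$$z(\tau,x)=\prod_{i=1}^mz_{t_i}(x_i),\qquad\psi(\tau,x)=\prod_{i=1}^m\psi_{t_i}(x_i),\qquad S=-\log\psi,\qquad Z=\lambda^m.$$

Expand these products into characters of $\Gamma$. Different terms have different frequencies in $x$. A term using $r$ nonconstant factors has coefficient $(\gamma\varepsilon)^r$ in $z$ and $(\gamma\varepsilon)^{3r}$ in $\psi$. Thus $\widehat\psi=\widehat z^{\,3}$, and
\begin{equation}\label{eq:coherent}
\cE(z)=\E z\psi=Z.
\end{equation}
Let $P$ be the probability measure on $\Gamma$ with density $z\psi/Z$. Under $P$ the label $\tau$ is uniform. Given $\tau$, the law of $x$ is $P^\tau=\bigotimes_iP_{t_i}$, and the mean of $S$ is
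$$\overline S(\tau)=\sum_{b=1}^km_bF(\tau_b).$$
Our weight will be a multiple of $\mu_0=z/\psi$. Testing with $\phi=\psi$ and using \eqref{eq:coherent} gives
\begin{equation}\label{eq:Klower}
K(\mu_0)\ge|\Gamma|/Z.
\end{equation}

\subsection{Level sets}
Let $s$ be a nonconstant real function on a finite abelian group. For small $u$, the trivial Fourier coefficient of $e^{ius}$ has modulus $1-\frac12u^2\operatorname{Var}s+O(|u|^3)$, and the others are $O(|u|)$. We can therefore fix $u_0\in(0,1]$ such that, for $|u|\le u_0$, every Fourier coefficient of $e^{ius_t}$ or of $e^{iuF}$ has modulus at most $e^{-cu^2}$. We may also assume that $|\E_{P_t}e^{ius_t}|\le e^{-cu^2}$ in this range.

Let $S'=\sum_{i=1}^rs_{t_i}(x_i)$ be a function on $A^r$, with arbitrary $t_i$, and let $I$ be an interval of length $1$. Lemma \ref{lem:ST}, with $T=u_0$, has $D\lesssim(1+r)^{-1/2}$. So a set $V\subset\{S'\in I\}$ of density $g$ satisfies
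\begin{equation}\label{eq:dense}
\cE(1_V)\lesssim(1+r)^{-3/4}g^{5/2}.
\end{equation}
Integrating the same Fej\'er kernel against $\bigotimes P_{t_i}$ gives
\begin{equation}\label{eq:anti}
\Big(\bigotimes_{i=1}^rP_{t_i}\Big)(S'\in I)\lesssim(1+r)^{-1/2}.
\end{equation}

Next apply Lemma \ref{lem:ST} to $\overline S$, with $T=1/k$. For $0<|u|\le1/k$, put $w=(2n|u|/u_0)^{1/2}$. If $k$ is large, then $2w\le k$. Since $n/b^2\le m_b\le2n/b^2$, every integer $b\in[w,2w]$ satisfies $u_0/8\le|u|m_b\le u_0$. Fourier coefficients multiply over coordinates, so $\omega(u)\lesssim\exp(-c\sqrt{n|u|})$. Hence $D\lesssim n^{-1/2}$. If $\overline S$ varies by less than $\sqrt n$ on a set $Y$ of labels, then for all $v$ supported on $Y$,
\begin{equation}\label{eq:labels}
\E1_Y\lesssim n^{-1/2},\qquad\cE(v)\lesssim n^{-3/4}\|v\|_2^3\|v\|_1.
\end{equation}

We now extend \eqref{eq:dense} to the Riesz products. It is important that the exponent stays above $2$, and that no factor is lost when $P^\tau(V)$ has order $n^{-1/2}$.

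\begin{lemma}\label{lem:fibre}
Fix $\tau$. If $S(\tau,\cdot)$ takes values in an interval of length $1$ on $V\subset A^m$, then
$$\cE\big(z(\tau,\cdot)1_V\big)\lesssim Z\,n^{-7/8}P^\tau(V)^{9/4}.$$
\end{lemma}

\begin{proof}
The left side equals $Z\pi(V^4)$, where $\pi=\bigotimes_i\pi_{t_i}$. Write
$$\pi_t=(1-\eta)\,\mathrm{Unif}+\eta\,\pi_t'.$$
Here $\pi'_t$ is a probability measure on quadruples, and its four marginals are equal. To sample from $\pi$, choose $B\subset\{1,\dots,m\}$ by including each index independently with probability $\eta$. Use $\pi'_{t_i}$ for $i\in B$ and the uniform measure for $i\notin B$. Let $x$ be the first member of the resulting quadruple, and put
$$\delta_B=(1+m-|B|)^{-1/2},\qquad g=\Pr(x\in V\mid B,x_B).$$
Thus $g$ is the density of the section of $V$ over $x_B$.

Condition on $B$ and on the quadruple in the coordinates of $B$. By \eqref{eq:holder}, the probability of $V^4$ is at most the geometric mean of $\cE$ over the four sections, and hence at most the arithmetic mean. The four sections have the same distribution. By \eqref{eq:dense},
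\begin{equation}\label{eq:step1}
\pi(V^4)\lesssim\E\big[\delta_B^{3/2}g^{5/2}\big].
\end{equation}

The law of $x$ is $P^\tau$. Given $x$, the events $i\in B$ are independent, with probabilities
$$\tfrac12\theta_i(x_i):=1-\frac{1-\eta}{|A|P_{t_i}(x_i)}\le2\eta.$$
We may therefore generate $B$ in two steps. First choose a uniformly random set $B'\subset\{1,\dots,m\}$, independently of $x$. Then keep each $i\in B'$ with probability $\theta_i(x_i)\le\eta_0$. Define
$$\varphi=\Pr(x\in V\mid B',x_{B'}),\qquad g'=\Pr(x\in V\mid B',B,x_B).$$
Given $B'$ and $x_{B'}$, the set $B$ is independent of the other coordinates of $x$. Hence $g'=\E[\varphi\mid B',B,x_B]$. Also $\E[\varphi\mid B']=P^\tau(V)$, and $\varphi\lesssim\delta_{B'}$ by \eqref{eq:anti}. Lemma \ref{lem:erase}, applied for fixed $B'$, gives
$$\E[(g')^{5/2}\mid B']\le\E[\varphi^{10/9}\mid B']^{9/4}\lesssim\delta_{B'}^{1/4}P^\tau(V)^{9/4}.$$
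Now $g=\E[g'\mid B,x_B]$ and $\delta_B\le\delta_{B'}$. By Jensen's inequality, the right side of \eqref{eq:step1} is
$$\lesssim\E\big[\delta_{B'}^{7/4}\big]P^\tau(V)^{9/4}.$$
Finally, $\E\delta_{B'}^{7/4}\lesssim n^{-7/8}$, because $|B'|\le3m/4$ except with probability $e^{-cm}$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $j\in\Z$ and $U\subset\{j\le S<j+1\}\subset\Gamma$. Put $\alpha=nP(U)$. Then
$$\alpha\lesssim1,\qquad\cE(z1_U)\lesssim Z\,n^{-4}\alpha^{33/16}.$$
\end{lemma}

\begin{proof}
Let $U_\tau$ be the section of $U$ over $\tau$, and put $\rho(\tau)=\sqrt n\,P^\tau(U_\tau)$. Then $\E\rho=\alpha n^{-1/2}$. For $l\in\Z$ let
$$Y_l=\{\tau:\ l\sqrt n\le\overline S(\tau)-j<(l+1)\sqrt n\}.$$
We claim that $\rho\lesssim e^{-cl^2}$ on $Y_l$. For $|l|\le2$ this is \eqref{eq:anti}. Otherwise, split $S(\tau,\cdot)$ into two sums, each with about $m/2$ terms. On $U_\tau$, one of these sums differs from its mean by at least $(|l|-2)\sqrt n/2$. By Hoeffding's inequality this has probability $O(e^{-cl^2})$. Given that sum, the other must lie in a specified unit interval, which has probability $O(n^{-1/2})$ by \eqref{eq:anti}. This proves the claim. Together with the density bound in \eqref{eq:labels}, it gives $\alpha\lesssim1$.

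Put $u(\tau)=\cE(z(\tau,\cdot)1_{U_\tau})^{1/4}$. Applying \eqref{eq:holder} over each quadruple of labels shows that $\cE(z1_U)\le\cE(u)$. By Lemma \ref{lem:fibre},
$$u\lesssim Z^{1/4}n^{-1/2}\sum_lv_l,\qquad\text{where }v_l=\rho^{9/16}1_{Y_l}.$$
The claim gives $\|v_l\|_2^2\lesssim e^{-cl^2}\alpha n^{-1/2}$. H\"older's inequality gives
$$\|v_l\|_1\le(\E\rho)^{9/16}(\E1_{Y_l})^{7/16}\lesssim\alpha^{9/16}n^{-1/2}.$$
Thus \eqref{eq:labels} yields $\cE(v_l)\lesssim e^{-cl^2}n^{-2}\alpha^{33/16}$. We sum over $l$ using the triangle inequality for $\cE^{1/4}$.
\end{proof}

\subsection{Conclusion}
Let $U\subset\Gamma$ be nonempty, and put $U_j=U\cap\{j\le S<j+1\}$. Set
$$\beta^2=\frac{\mu_0(U)}{|\Gamma|Z}=\E_P\big[e^{2S}1_U\big].$$
Then $nP(U_j)\lesssim\min(1,n\beta^2e^{-2j})$. Since $\mu_0=ze^S$, Lemma \ref{lem:slab} gives
$$\cE(\mu_01_U)^{1/4}\lesssim\frac{Z^{1/4}}n\sum_{j\in\Z}e^j\min(1,n\beta^2e^{-2j})^{33/64}\lesssim Z^{1/4}n^{-1/2}\beta.$$
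In the last step the terms decay geometrically on both sides of $e^j=\beta\sqrt n$, because $33/64>1/2$. We have shown that
$$H(\mu_0)\lesssim n^{-2}|\Gamma|/Z.$$

Take $\mu=c\,n(Z/|\Gamma|)^{1/2}\mu_0$ with $c$ sufficiently small. Then $H(\mu)\le1$, and $K(\mu)\ge c^2n^2$ by \eqref{eq:Klower}. Also $\max\mu\le C^n|\Gamma|^{-1/2}$, with $C$ independent of $L$. As $|\Gamma|\ge p^{Ln}$, a sufficiently large $L$ gives the required bound on $\max\mu$. The dimension of $\Gamma$ is $Ln+2m\le(L+6)n$. This proves Proposition \ref{prop:weight}. \qed

\section{Proof of Proposition \ref{prop:sample}}

Include each $x\in\Gamma$ in $\Sigma$ independently with probability $\mu(x)$. We show that both conclusions hold with probability $1-o(1)$ as $M\to\infty$, uniformly in $\Gamma$ and $\mu$.

\subsection{The lower bound for $K(\Sigma)$}
Write $K=K(\mu)$. Choose $v=\phi\mu\ge0$ with $\sum\phi^2\mu=1$ and $\Lambda(v)=K$, and let
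$$\Psi_v(x)=\sum_{a+b-c=x}v(a)v(b)v(c).$$
Then
$$\Psi_v\le\Big(\sum v\Big)\Big(\sum v^2\Big)\le\mu(\Gamma)^{1/2}\max\mu\le M^{-1/5}.$$
Since $\sum\Psi_v\phi\mu=K$, Cauchy--Schwarz gives $\sum\Psi_v^2\mu\ge K^2\ge1$. By Chebyshev's inequality, $X=\sum_{x\in\Sigma}\Psi_v(x)^2$ is at least $K^2/2$ with probability $1-o(1)$. By \eqref{eq:holder},
$$X=\Lambda(\Psi_v1_\Sigma,v,v,v)\le\Lambda(\Psi_v1_\Sigma)^{1/4}K^{3/4}.$$
Therefore $K(\Sigma)\ge X^2/K^3\ge K/4$.

\subsection{A minimal subset of large energy}
Put $D=M^{1/75}$. With probability $1-o(1)$, each equation $a-b=t$ or $a+b=t$ has at most $D$ solutions in distinct $a,b\in\Sigma$. Indeed, more than $D$ solutions would include $j=\lceil M^{1/100}\rceil$ pairwise disjoint ones. For fixed $t$ this has probability at most $(M^{1/150})^j/j!\le2^{-j}$. We assume this bound from now on.

Let $C_0$ be a large absolute constant, and suppose that $H(\Sigma)>C_0$. Choose a minimal $U\subset\Sigma$ with $\Lambda(U)>C_0u^2$, where $u=|U|$. Let $\Psi(x)$ count the triples $(a,b,c)\in U^3$ with $a+b-c=x$. Deleting $x\in U$ destroys at most $4\Psi(x)\le4u^2$ quadruples. Minimality therefore gives
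$$\Lambda(U)\le2C_0u^2,\qquad\Psi(x)\ge C_0u/4\quad(x\in U).$$

Call a triple $(a,b,c)$ of \emph{distinct} elements with $a+b-c=x$ a \emph{representation} of $x$. At most $3u$ of the triples counted by $\Psi(x)$ have a repeated entry. Hence every $x\in U$ has at least $C_0u/8$ representations in $U$. Each of these shares an element with at most $9\min(u,D)$ representations of $x$, itself included. We now rule out small and large $u$ separately.

\subsection{The case $u\le M^{1/20}$}
Every $x\in U$ has at least $C_0/72$ pairwise disjoint representations in $U$. Choose a random subset of $U$, keeping each element with probability $1/10$. If $C_0$ is large, this subset contains a representation of a given $x\in U$ with probability at least $9/10$. Add to it all elements of $U$ that it fails to represent. Some outcome is a set $W$ with
$$|W|\le u/5,\qquad U\subset W+W-W.$$
The number of $u$-element subsets of $\Gamma$ for which such a $W$ exists is at most $M^{u/5}u^{3u}$. The probability that $\Sigma$ contains one of them is thus at most
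$$M^{u(1/5+3/20-1/2+1/300)}\le M^{-u/10}.$$
The sum over $u\ge1$ is $o(1)$.

\subsection{The case $u>M^{1/20}$}
For $W_1,W_2,W_3\subset\Gamma$, let $V=V(W_1,W_2,W_3)$ be the set of all $x\in\Gamma$ that have a representation in each $W_i$. Keeping $\Sigma$ and $U$ fixed, choose the $W_i$ independently as random subsets of $U$, each element being kept with probability
$$\theta=\Big(\frac8{C_0u}\Big)^{1/3}\le u^{-1/3}.$$
Note that $9D\theta\le1$ for large $M$.

For $x\in U$, the number $X$ of its representations in $W_1$ has mean $\bar X\ge1$, and
$$\E X^2\le\bar X^2+6\bar X+9D\theta\bar X\le\bar X^2+7\bar X.$$
So $\Pr(X>0)\ge1/8$. It follows that $\E|V\cap U|\ge u/512$, and hence that $|V\cap U|\ge u/1024$ with probability at least $1/1024$.

On the other hand, $V$ has small weight. Let $Y=\{\Psi>t\}$ with $t>0$. By \eqref{eq:holder} and the hypothesis $H(\mu)\le1$,
$$t\mu(Y)\le\Lambda(\mu1_Y,1_U,1_U,1_U)\le\mu(Y)^{1/2}\Lambda(U)^{3/4}.$$
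Thus $\mu(\{\Psi>t\})\le\Lambda(U)^{3/2}t^{-2}$. For every $x\in\Gamma$ we have $\Pr(x\in V)\le\min(1,\theta^3\Psi(x))^3$. Consequently
$$\E\mu(V)\le\int_0^13s^2\mu(\{\theta^3\Psi>s\})\,ds\le3\theta^6\Lambda(U)^{3/2}\le600\,C_0^{-1/2}u.$$
Apply Markov's inequality to $\mu(V)$ and to $\sum|W_i|$, each with failure probability $1/3000$. If $C_0$ is large enough, we obtain sets $W_1,W_2,W_3$ with
\begin{equation}\label{eq:witness}
|W_i|\le9000\,u^{2/3},\qquad\mu(V)\le10^{-4}u,\qquad|V\cap\Sigma|\ge u/1024.
\end{equation}

We now return to the randomness of $\Sigma$. Fix a triple of subsets of $\Gamma$ satisfying the first two conditions in \eqref{eq:witness}, and put $j=\lceil u/1024\rceil$. The third condition has probability at most
$$(e\mu(V)/j)^j\le2^{-u/1024}.$$
There are at most $\exp(O(u^{2/3}\log M))=\exp(o(u))$ such triples, since $u>M^{1/20}$. A union bound over the triples and over $u$ shows that \eqref{eq:witness} occurs with probability $o(1)$. This completes the proof. \qed

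\section{Proof of Theorem \ref{thm:Z}}

Let $\mu$ be a weight on $\Gamma=\Z_2^d$ from Proposition \ref{prop:weight}, with $K(\mu)\ge32$. We lift it to $\Z^d$, losing only an absolute constant. The lift will be supported on an extremal set.

Let $Q_j=\{0,\dots,2^j-1\}^d$ and
$$\kappa_j=\max_{\emptyset\ne V\subset Q_j}\frac{\Lambda(V)}{|V|^{5/2}}.$$
Taking $V=Q_j$ shows that $\kappa_j\ge|\Gamma|^{j/2-1}$. Let $W\subset Q_{j+1}$ attain $\kappa_{j+1}$. For $x\in\Gamma$, let $W_x$ be the part of $W$ congruent to $x$ modulo $2$. Write $m=|W|/|\Gamma|$ and $w_x=|W_x|/m$, so that $\E_xw_x=1$. Each $W_x$ is an affine copy of a subset of $Q_j$. By \eqref{eq:holder} and the Hausdorff--Young inequality on $\Gamma$,
\begin{align*}
\kappa_{j+1}(|\Gamma|m)^{5/2}&=\sum_{x_1+x_2=x_3+x_4}\Lambda(1_{W_{x_1}},\dots,1_{W_{x_4}})\\
&\le\kappa_jm^{5/2}\sum_{x_1+x_2=x_3+x_4}\prod_{i=1}^4w_{x_i}^{5/8}\\
&\le\kappa_jm^{5/2}|\Gamma|^3\big(\E_xw_x^{5/6}\big)^3\le\kappa_jm^{5/2}|\Gamma|^3.
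\end{align*}
Hence $\kappa_j|\Gamma|^{-j/2}$ is nonincreasing and has a positive limit. So the ratio of the two ends of this chain tends to $1$ as $j\to\infty$, with $\Gamma$ fixed. Strict concavity forces $w_x\to1$ for every $x$. Each term of the first sum is then at most $(1+o(1))\kappa_jm^{5/2}$, and their average is asymptotic to this bound. For all large $j$, we therefore have $w_x\le2$ for every $x$, and every term of the first sum is at least $\frac12\kappa_jm^{5/2}$.

Define $\nu(y)=\mu(y\bmod2)1_W(y)$ and $R=\kappa_jm^{1/2}$. Testing with functions of $y\bmod2$ gives $K(\nu)\ge RK(\mu)/8$.

To bound $H(\nu)$, take $V\subset W$ and put $\alpha(x)=|V\cap W_x|/(2m)\in[0,1]$. Then
$$\nu(V)=2m\sum\mu\alpha,\qquad\Lambda(\nu1_V)\le\kappa_j(2m)^{5/2}\Lambda(\mu\alpha^{5/8}).$$
Since $H(\mu)\le1$, decomposition into level sets and Cauchy--Schwarz give
$$\Lambda(\mu\alpha^{5/8})^{1/4}\le\frac58\int_0^1\mu(\{\alpha>s\})^{1/2}s^{-3/8}ds\le\frac54\Big(\sum\mu\alpha\Big)^{1/2}.$$
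Thus $H(\nu)\le4R$. The weight $\nu'=(4R)^{-1/2}\nu$ satisfies $H(\nu')\le1$ and $K(\nu')\ge K(\mu)/32$. Because $\Lambda(W)\le|W|^3$, we have $|W|^{1/2}\ge\kappa_{j+1}$. This gives $R\ge|\Gamma|^{j-2}$, and so $\max\nu'\le|\Gamma|^{1-j/2}$.

Read the points of $Q_{j+1}$ as strings of digits in base $2^{j+2}$. This embeds $Q_{j+1}$ in $\Z$, and also in $\Z_M$ with $M=|\Gamma|^{j+2}$. There are no carries when two points are added, so neither embedding creates or destroys a quadruple. For large $j$, Proposition \ref{prop:sample} applies in $\Z_M$. It produces a finite set of integers with $H\le C_0$ and $K\ge K(\mu)/128$.

We thus have finite sets $\Sigma_r$ of positive integers with $H(\Sigma_r)\le C_0$ and $K(\Sigma_r)\to\infty$. Let $\Sigma=\bigcup_r\{t_rx:x\in\Sigma_r\}$, where the integer $t_r$ exceeds four times every element of the earlier pieces. Clearly $K(\Sigma)=\infty$.

Consider a quadruple in $\Sigma$ that meets more than one piece, and let $r$ be the largest index involved. The signed sum of its terms from piece $r$ is divisible by $t_r$. The signed sum of the other terms is smaller than $t_r$ in modulus. So both sums vanish, and the quadruple has $\{x_1,x_2\}=\{x_3,x_4\}$. Hence $H(\Sigma)\le C_0+2$. \qed

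\section{Proof of Theorem \ref{thm:golay}}

We use the following standard facts \cite[Chapters 16 and 20]{MS}. The ternary Golay code $\mathcal G\subset\Z_3^{11}$ has dimension $6$ and weight enumerator
$$1+132y^5+132y^6+330y^8+110y^9+24y^{11}.$$
Its dual $\mathcal G^\perp$ is a subcode of index $3$, with weight enumerator $1+132y^6+110y^9$.

Fix $v\in\mathcal G\setminus\mathcal G^\perp$. The two cosets $\pm v+\mathcal G^\perp$ have the same weight distribution. Each therefore has $66$ words of weight $5$, $165$ words of weight $8$ and $12$ words of weight $11$.

Let $h_1,\dots,h_{11}\in\Z_3^5$ be the columns of a parity check matrix of $\mathcal G$. Any four of them are linearly independent, since $\mathcal G$ has minimum weight $5$. As $x$ runs over $\Z_3^5$, the word $(x\cdot h_i+v_i)_i$ runs once over $v+\mathcal G^\perp$. Denote its weight by $w(x)$, and put
$$f(x)=2+\sum_{i=1}^{11}\big(\chi(x\cdot h_i+v_i)+\chi(-x\cdot h_i-v_i)\big)=24-3w(x).$$
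Then $f$ has $66+12=78$ nonzero values, and its Fourier support is $\Sigma=\{0,\pm h_1,\dots,\pm h_{11}\}$.

It remains to compute $H(\Sigma)$. Let $U\subset\Sigma$ consist of $q/2$ pairs $\pm h_i$, of $l$ unpaired nonzero elements, and of $e\in\{0,1\}$ copies of $0$. A quadruple involves at most four of the $h_i$, so we may count quadruples as if all the $h_i$ were linearly independent. Therefore
$$\Lambda(U)=\E|X+Y|^4,\qquad X=e+\sum_{i=1}^{q/2}(\zeta_i+\overline{\zeta_i}),\qquad Y=\sum_{i=1}^l\zeta_i',$$
where the $\zeta_i$ and $\zeta_i'$ are independent uniform cube roots of unity. Since $\E Y=\E Y^2=\E Y^2\overline Y=0$, we get
$$\Lambda(U)=\E X^4+4l(q+e)+2l^2-l.$$
The first four moments of $\zeta_i+\overline{\zeta_i}$ are $0,2,2,6$. Hence
$$\E X^4=\begin{cases}3q^2-3q,&e=0,\\3(q+1)^2+q-2,&e=1.\end{cases}$$
Among even $q\ge0$, the ratio $(q-2)/(q+1)^2$ is largest at $q=6$, where it equals $4/49$. Thus $\E X^4\le\frac{151}{49}(q+e)^2$. It follows that $\Lambda(U)\le\frac{151}{49}|U|^2$, with equality when $(q,e,l)=(6,1,0)$. Finally,
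$$78\cdot151=11778<11907=243\cdot49.$$

For the statement about recovery, divide $E$ into two sets $E_1,E_2$ of size $39$. The signals $f1_{E_1}$ and $-f1_{E_2}$ differ by $f$, so their Fourier coefficients agree outside $\Sigma$. \qed

\end{document}
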